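# A short proof of weak convergence of the modified relaxed projection algorithms for the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give one short, self-contained proof of both weak convergence theorems of Dong, Yao and He for the split feasibility problem in real Hilbert spaces. As in their work, the problem is assumed to be solvable, and its constraints are sublevel sets of subdifferentiable convex functions that are bounded on bounded sets. Both theorems follow from a single inequality for two projections. The weights need not be square summable: it suffices that they are nonnegative and tend to zero. The proof also enlarges the ranges of the stepsize and of the search parameter.

**Keywords** Split feasibility problem · Relaxed CQ algorithm · Extragradient method · Fejér monotonicity · Weak convergence

## 1 Introduction

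Consider a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for a point $z$ such that

$$z\in C\quad\text{and}\quad Az\in Q.\tag{1}$$

Its best known solution method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).\tag{2}$$

To make the projections explicit, Yang [3] used half-spaces $C_n\supset C$ and $Q_n\supset Q$ in place of $C$ and $Q$. Qu and Xiu [4] added an Armijo-like search and an extragradient step in the sense of Korpelevich [5]. These two methods were analyzed in Hilbert spaces by Xu [6] and by Gibali, Liu and Tang [7], respectively. Cegielski, Reich and Zalas [8,9] treated CQ-type methods through a general theory of quasi-nonexpansive operators.

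Starting from the inexact methods of Wang et al. [10], Dong, Yao and He [11] introduced two weighted iterations. With $F_n=A^*(I-P_{Q_n})A$, the first is

$$x_{n+1}=\alpha_nP_{C_n}x_n+(1-\alpha_n)P_{C_n}(x_n-\gamma F_nx_n),\tag{3}$$

and the second is

$$y_n=P_{C_n}(x_n-\beta_nF_nx_n),\qquad x_{n+1}=\alpha_ny_n+(1-\alpha_n)P_{C_n}(x_n-\beta_nF_ny_n),\tag{4}$$

where $\beta_n$ comes from a search with a parameter $\mu$. They assume conditions (A1)–(A3) of Sect. 2, together with $\alpha_n>0$ and $\sum\alpha_n^2<\infty$. Their Theorems 3.1 and 4.1 then give weak convergence to a solution, for (3) when $0<\gamma<\min\{2/\|A\|^2,\sqrt2/\|A\|\}$ and for (4) when $0<\mu<\sqrt2/2$.

The proofs in [11] are the only ones we know for (3) and (4). They treat the term with weight $\alpha_n$ as an error and control it by a lemma on recursions $a_{n+1}\le(1+\lambda_n)a_n$. Each then shows by a separate argument that $x_{n+1}-x_n\to0$. The second also imports an estimate from [4], and it needs results of Toint [12] and of Gafni and Bertsekas [13] to recover the constraint $Az\in Q$.

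Our proof replaces all of these steps by one inequality, Lemma 2.1. It contains a free point $u$ and two error terms, one vanishing at $u=x_n$ and the other at $u=y_n$. The first choice describes the CQ step and the second the extragradient step. By convexity of the squared norm, the distance to each solution is then eventually nonincreasing, and its decrease controls the violation of both constraints. Under (A1)–(A3), and for $\alpha_n\ge0$, we obtain weak convergence to a solution

- for (3), if $\gamma>0$, $\gamma\|A\|^2<2$ and $\limsup\alpha_n<1$;
- for (4), if $0<\mu<1$ and $\alpha_n\to0$.

A square summable sequence tends to zero, so these statements contain both theorems of [11].

**Remark 1.1** The ingredients are classical, and our contribution is to combine them into one estimate that serves both algorithms. The first half of the proof of Lemma 2.1 is Korpelevich's computation [5], in the form given by Nemirovski [14, Lemma 3.1]. The second half keeps a square that is discarded in the familiar three-point bound for inverse strongly monotone maps (cf. [15]). Keeping a residual for $Q_n$ in the extragradient estimate is also a feature of [7], where $\alpha_n=0$. Lemma 2.2 is the usual limit argument for relaxed projections [3,6,11], followed by Opial's uniqueness argument [16]; see also [17].

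Section 2 contains the assumptions and the two lemmas. We apply them to (3) in Sect. 3 and to (4) in Sect. 4. Section 5 gives two examples, which the proofs do not use.

## 2 Preliminaries

The metric projection $P=P_\Omega$ onto a nonempty closed convex set $\Omega$ satisfies

$$\langle a-Pa,\;Pa-b\rangle\ge0\qquad\text{for all } a \text{ and all } b\in\Omega,\tag{5}$$

because $\|a-Pa-t(b-Pa)\|^2$ attains its minimum over $t\in[0,1]$ at $t=0$. Adding two instances of (5) shows that $Pa-Pa'$ and $(I-P)a-(I-P)a'$ have a nonnegative inner product. Their sum is $a-a'$, so both $P$ and $I-P$ are nonexpansive.

Throughout the paper we work under the assumptions of [11]:

**(A1)** The solution set $\Gamma=\{z\in C:Az\in Q\}$ is nonempty.

**(A2)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and have a subgradient at every point.

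**(A3)** The functions $c$ and $q$ map bounded sets to bounded sets.

By (A2), $c$ and $q$ are suprema of continuous affine functions, so they are weakly lower semicontinuous.

Given $x_n\in\mathcal H_1$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and put

$$C_n=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y: q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}.\tag{6}$$

These sets are closed and convex, and the subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. We write

$$L=\|A\|^2,\qquad F_n=A^*(I-P_{Q_n})A,\qquad d_n(v)=\operatorname{dist}(Av,Q_n).$$

**Lemma 2.1** *Let $\beta>0$, $x,u\in\mathcal H_1$ and $z\in\Gamma$. Put $y=P_{C_n}(x-\beta F_nx)$ and $w=P_{C_n}(x-\beta F_nu)$. Then*

$$\|w-z\|^2\le\|x-z\|^2-\|x-y\|^2-2\beta\,d_n\Big(\frac{u+y}2\Big)^2+\beta^2\|F_nu-F_nx\|^2+\frac{\beta L}2\|u-y\|^2.\tag{7}$$

*Proof* Expand the square of $x-z=(x-y)+(y-w)+(w-z)$, and apply (5) to the projections $y$ and $w$, using $w,z\in C_n$:

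$$\begin{aligned}
\|x-z\|^2-\|x-y\|^2-\|w-z\|^2
&=\|y-w\|^2+2\langle x-y,y-w\rangle+2\langle x-w,w-z\rangle\\
&\ge\|y-w\|^2+2\beta\langle F_nx,y-w\rangle+2\beta\langle F_nu,w-z\rangle\\
&=\|y-w\|^2+2\beta\langle F_nx-F_nu,y-w\rangle+2\beta\langle F_nu,y-z\rangle\\
&\ge-\beta^2\|F_nu-F_nx\|^2+2\beta\langle F_nu,y-z\rangle.
\end{aligned}$$

Let $p=P_{Q_n}Au$. Since $Az\in Q_n$, inequality (5) and the polarization identity give

$$\begin{aligned}
\langle F_nu,y-z\rangle&=\langle Au-p,Ay-Az\rangle\ge\langle Au-p,Ay-p\rangle\\
&=\Big\|A\frac{u+y}2-p\Big\|^2-\frac14\|A(u-y)\|^2\ge d_n\Big(\frac{u+y}2\Big)^2-\frac L4\|u-y\|^2.
\end{aligned}$$

The two displays together are (7). □

For $u=x$ we have $w=y$, and (7) reads

$$\|y-z\|^2\le\|x-z\|^2-\Big(1-\frac{\beta L}2\Big)\|x-y\|^2-2\beta\,d_n\Big(\frac{x+y}2\Big)^2.\tag{8}$$

**Lemma 2.2** *Let $\{x_n\}\subset\mathcal H_1$, with $C_n$ and $Q_n$ as in (6). Let $y_n\in C_n$, and let $v_n$ lie on the segment $[x_n,y_n]$. Suppose that there are $\kappa>0$ and $N$ such that*

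$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\kappa\big(\|x_n-y_n\|^2+d_n(v_n)^2\big)\qquad(n\ge N,\ z\in\Gamma).\tag{9}$$

*Then $\{x_n\}$ has a weak limit, which lies in $\Gamma$.*

*Proof* By (9), $\|x_n-z\|$ converges for each $z\in\Gamma$. Hence $\{x_n\}$ is bounded, $\|x_n-y_n\|\to0$ and $d_n(v_n)\to0$. The subgradient inequality gives $\|\xi_n\|\le\sup_{\|h\|\le1}c(x_n+h)-c(x_n)$, and likewise for $\eta_n$. So by (A3), $\|\xi_n\|$ and $\|\eta_n\|$ are bounded by some $K$. Inserting $y_n\in C_n$ and $P_{Q_n}Av_n\in Q_n$ into (6), we get

$$c(x_n)\le K\|x_n-y_n\|\to0,\qquad q(Ax_n)\le K\big(\|A\|\,\|x_n-y_n\|+d_n(v_n)\big)\to0.$$

As $c$ and $q\circ A$ are weakly lower semicontinuous, every weak subsequential limit of $\{x_n\}$ lies in $\Gamma$.

If $z$ and $z'$ are two such limits, then

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. A bounded sequence in a Hilbert space with only one weak subsequential limit converges weakly to it. □

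## 3 The modified relaxed projection algorithm

We begin with the fixed stepsize, for which only the case $u=x$ of Lemma 2.1 is needed.

**Algorithm 3.1** ([11]) *Choose $x_0\in\mathcal H_1$, $\gamma>0$ and weights $\alpha_n\ge0$. Given $x_n$, form the sets (6) and compute*

$$y_n=P_{C_n}(x_n-\gamma F_nx_n),\qquad x_{n+1}=\alpha_nP_{C_n}x_n+(1-\alpha_n)y_n.$$

**Theorem 3.1** *Assume (A1)–(A3), $\gamma\|A\|^2<2$ and $\limsup\alpha_n<1$. Then the iterates of Algorithm 3.1 converge weakly to a solution of (1).*

*Proof* Choose $a<1$ and $N$ such that $\alpha_n\le a$ for $n\ge N$. Let $n\ge N$ and $z\in\Gamma$. Convexity of $\|\cdot\|^2$, the bound $\|P_{C_n}x_n-z\|\le\|x_n-z\|$ and (8) give

$$\begin{aligned}
\|x_{n+1}-z\|^2&\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-z\|^2\\
&\le\|x_n-z\|^2-(1-a)\Big[\Big(1-\frac{\gamma L}2\Big)\|x_n-y_n\|^2+2\gamma\,d_n\Big(\frac{x_n+y_n}2\Big)^2\Big].
\end{aligned}$$

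Since $\gamma L<2$, Lemma 2.2 applies with $v_n=(x_n+y_n)/2$. □

## 4 The modified variable-step relaxed projection algorithm

The second algorithm finds its stepsize without knowledge of $\|A\|$. Here we also use the case $u=y$ of Lemma 2.1.

**Algorithm 4.1** ([11]) *Choose $x_0\in\mathcal H_1$, $\gamma>0$, $l\in(0,1)$, $\mu>0$ and weights $\alpha_n\ge0$. Given $x_n$, form the sets (6). Let $\beta_n$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_{C_n}(x_n-\beta_nF_nx_n)$ satisfies*

$$\beta_n\|F_nx_n-F_ny_n\|\le\mu\|x_n-y_n\|.\tag{10}$$

*Then compute*

$$w_n=P_{C_n}(x_n-\beta_nF_ny_n),\qquad x_{n+1}=\alpha_ny_n+(1-\alpha_n)w_n.$$

**Remark 4.1** Let $\beta_*$ be the first of the numbers $\gamma l^m$ with $\beta_*L\le\mu$. Since $I-P_{Q_n}$ is nonexpansive, $F_n$ is $L$-Lipschitz, so $\beta_*$ passes the test (10) for every $n$. The search therefore terminates, and $0<\beta_*\le\beta_n\le\gamma$.

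**Theorem 4.1** *Assume (A1)–(A3), $0<\mu<1$ and $\alpha_n\to0$. Then the iterates of Algorithm 4.1 converge weakly to a solution of (1).*

*Proof* Let $z\in\Gamma$. From (8), and from (7) with $u=y_n$ together with (10), we have

$$\begin{aligned}
\|y_n-z\|^2&\le\|x_n-z\|^2-(1-\gamma L/2)\|x_n-y_n\|^2,\\
\|w_n-z\|^2&\le\|x_n-z\|^2-(1-\mu^2)\|x_n-y_n\|^2-2\beta_*d_n(y_n)^2.
\end{aligned}$$

For large $n$ we have $\alpha_n\le1/2$, and convexity of $\|\cdot\|^2$ gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\big[\alpha_n(1-\gamma L/2)+(1-\alpha_n)(1-\mu^2)\big]\|x_n-y_n\|^2-\beta_*d_n(y_n)^2.$$

The bracket tends to $1-\mu^2>0$, whatever the sign of $1-\gamma L/2$. So Lemma 2.2 applies with $v_n=y_n$. □

## 5 Examples

The first example shows that equality cannot be allowed in $\gamma\|A\|^2<2$ or in $\mu<1$, even for summable weights.

**Example 5.1** Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $c\equiv-1$ and $q(t)=|t|$, so that $\Gamma=\{0\}$. Let $x_0=1$ and $\alpha_n=(n+2)^{-2}$. Whenever $x_n\ne0$, we have $C_n=\mathbb R$, $F_nx_n=x_n$ and $F_n0=0$.

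Algorithm 3.1 with $\gamma=2$ gives $x_{n+1}=-(1-2\alpha_n)x_n$. The signs alternate and $|x_n|$ has a positive limit, so the sequence diverges.

Algorithm 4.1 with $\gamma=\mu=1$ gives $\beta_n=1$, $y_n=0$ and $x_{n+1}=(1-\alpha_n)x_n$. Hence $x_n=\frac{n+2}{2(n+1)}\to\frac12\notin\Gamma$.

The second example concerns the operator theory of [8,9]. A proof of Theorem 3.1 could also be assembled from its results on Landweber operators and on products and convex combinations of quasi-nonexpansive maps. That route does not apply directly to Algorithm 4.1, because the step $x_n\mapsto y_n$ can increase the distance to a solution, even when $\mu<\sqrt2/2$.

**Example 5.2** Take $\mathcal H_1=\mathcal H_2=\mathbb R^2$, $A=I$, $c(s,t)=13-2s-t$ and $q(s,t)=1-s$. Let $x_0=(0,0)$, $\gamma=4$ and $\mu=0.7$. Then $F_0x_0=(-1,0)$, and the first trial gives $y_0=(6,1)$ and $F_0y_0=0$. It is accepted because $4\le0.7\sqrt{37}$. For the solution $z=(1,11)$, however,

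$$\|y_0-z\|^2=125>122=\|x_0-z\|^2.$$

## 6 Concluding remarks

Under (A1)–(A3), both theorems of [11] follow from inequality (7), convexity of the squared norm and one limit argument. Square summability of the weights and the bounds involving $\sqrt2$ came from treating a convex combination as a perturbation, and the algorithms do not need them. The proofs also show that, under the hypotheses of Theorem 3.1 or 4.1, the iterates are Fejér monotone with respect to $\Gamma$ from some index on.
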